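\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{de}{Definition}[section]
\newtheorem{lem}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{claim}[de]{Claim}

\newcommand{\NPS}[4]{\ensuremath{{#4}\text{-}\mathbf{NPS}(#1,#2,#3)}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Scaling down nonperfect secret sharing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a uniform $N$-bit secret is shared among $n$ participants, with
shares of entropy at most $S$, so that authorized groups recover it and
forbidden groups learn at most $\eps N$ bits. Kaced's theorem says that one
uniform bit can then be shared with the same bound $S$ and a leak of at most
$8\eps^{2/3}$, provided that $nS<2^{cN}$ for a fixed $c<1/4$ and $N$ is large.
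We give a short proof from the basic properties of entropy and the inequality
$2^t\le 1+t$ on $[0,1]$. It works for all $N$, whenever $nS<2^{N/4}$. A
separate argument lowers the leak to $O_c(\eps)$ when $nS<2^{cN}$ for a fixed
$c<1$ and $N$ is large, which answers a question of Kaced.
\end{abstract}

\section{Secret sharing: the setting}

A dealer holds a uniformly random string $\varkappa$ from $\B^N=\{0,1\}^N$. She
gives an independent uniform pad to one person, and the bitwise sum of the pad
and $\varkappa$ to another. Together they know $\varkappa$, and alone they know
nothing about it. If only one secret bit is needed, she can keep the same
shares and declare the secret to be $f(\varkappa)$. Here $f$ may be any
\emph{balanced} function, that is, any function taking two values equally
often.

Now suppose that she carelessly writes $f(\varkappa)$ on the first share. This
reveals only a fraction $1/N$ of the long secret, but it reveals the short
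secret completely. So, once leaks are allowed, $f$ has to be chosen with the
scheme in mind. This note is about how to choose it.

In general there are $n$ participants and an \emph{access structure} $\Gamma$,
a non-empty family of groups of participants that is closed under taking
supersets. The groups in $\Gamma$ are \emph{authorized} and the others are
\emph{forbidden}. A \emph{scheme} is a joint distribution of a secret
$\varkappa$ and of shares $\sigma_1,\ldots,\sigma_n$, all with finite ranges.
We write $\sigma_A$ for the shares held by a group $A$. Entropy $H$ and mutual
information $I(\cdot:\cdot)$ are measured in bits.

\section{Nonperfect schemes}

Kaced~\cite{kaced} studied schemes in which forbidden groups may learn a small
fraction of the secret. His main technical result \cite[Theorem~4.3]{kaced}
scales a long uniform secret down to a single bit. His proof, the only earlier
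one known to us, takes a uniformly random balanced $f$. It separates typical
from atypical values of the shares and, for each typical value, large from
small conditional probabilities of the secret. It then applies Hoeffding's
inequality for sampling without replacement, takes a union bound over groups
and over values of their shares, and tunes three parameters.

We keep Kaced's plan of applying a random balanced function to the secret, but
we draw the function from a different family. For this family the leak is
bounded directly by a sum of independent terms, one for each entry of a random
table. We never have to look at an individual value of the shares, and there
are no parameters to tune. The whole proof is in Section~\ref{sec:short}.
Section~\ref{sec:linear} is a complement, not used in that proof, which takes
up the question in~\cite{kaced} of whether the new leak can be linear in the
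old one.

The ingredients are familiar. That a random coordinate of a string inherits its
entropy rate is the easy Shannon version of the sampling lemma of Nisan and
Zuckerman~\cite{nz}. Taking a seed from the source itself is an idea from
deterministic extraction, see Gabizon, Raz and Shaltiel~\cite{grs}. Replacing a
public random choice by a fixed table of samples, by means of a Chernoff-type
estimate, goes back to Ahlswede~\cite{ahlswede} and Newman~\cite{newman}. We
use these ideas, but none of the results of those papers.

\subsection{Definitions}

We use the notation of~\cite{kaced}.

\begin{de}
A scheme is an $\NPS{\Gamma}{N}{S}{\eps}$ with uniform secret if $\varkappa$ is
uniform on $\B^N$, every share has entropy at most $S$, and
\begin{itemize}
\item $H(\varkappa|\sigma_A)=0$ for every authorized group $A$;
\item $I(\varkappa:\sigma_B)\le\eps N$ for every forbidden group $B$.
\end{itemize}
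\end{de}

The usual lower bound on the shares applies to such a scheme. The empty group
is forbidden and the full group is authorized, so some forbidden group $B$
becomes authorized when one participant $p$ joins it. Hence
\begin{equation}\label{eq:share}
S\ \ge\ H(\sigma_p)\ \ge\ H(\varkappa|\sigma_B)\ \ge\ (1-\eps)N .
\end{equation}
We need this only to know that $S\ge1$, so that a bound on $nS$ is also a bound
on $n$.

\section{Scaling down to one bit}

\subsection{Scaling with a random table}\label{sec:short}

The following is Kaced's theorem. The original statement assumes $nS<2^{cN}$
with $c\in(0,\frac14)$ and $N>N_0(c)$, so it is a special case.

\begin{theo}\label{th:main}
Let $\Gamma$ be an access structure on $n$ participants. If there is an
$\NPS{\Gamma}{N}{S}{\eps}$ with uniform secret and $nS<2^{N/4}$, then there is
an $\NPS{\Gamma}{1}{S}{\eps'}$ with uniform secret, where $\eps'=8\eps^{2/3}$.
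\end{theo}

\emph{Idea of the proof:} A group that knows $\eps N$ bits about $\varkappa$
knows, on average, at most $\eps$ bits about one coordinate. So we would like
the new secret to be a random coordinate, but appending its index would enlarge
the shares. Instead we let the first half of $\varkappa$ select, through a
fixed table, a coordinate of the second half. The table has so many entries
that a random one serves all forbidden groups at once.

\medskip

This construction makes no use of the access structure, so we state it for
arbitrary random variables.

\begin{lem}\label{lem:table}
Let $\varkappa$ be uniform on $\B^N$, and let $\mathcal Z$ be a family of at
most $2^n$ random variables with $I(\varkappa:Z)\le\eps N$ for all
$Z\in\mathcal Z$. Then there is a uniform bit $\xi$, a function of $\varkappa$,
such that
\[
I(\xi:Z)\ \le\ 3\eps+n\,2^{-\lfloor N/2\rfloor}
\qquad\text{for all }Z\in\mathcal Z .
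\]
\end{lem}

\begin{proof}
Write $\varkappa=(X,Y)$, where $Y=Y_1\ldots Y_m$ consists of the last
$m=\lceil N/2\rceil$ bits and $X$ takes $M=2^{\lfloor N/2\rfloor}$ values. A
\emph{table} $g$ assigns an index $g(x)\in\{1,\ldots,m\}$ to each value $x$ of
$X$. For every table,
\[
\xi_g=Y_{g(X)}
\]
is a uniform bit, because $Y$ is uniform and independent of $X$.

Fix $Z\in\mathcal Z$ and put $a(x,j)=1-H(Y_j|Z,X=x)\in[0,1]$. Conditioning does
not increase entropy, so for every table
\begin{equation}\label{eq:sum}
I(\xi_g:Z)\ \le\ 1-H(\xi_g|Z,X)\ =\ \frac1M\sum_x a(x,g(x)).
\end{equation}
By subadditivity and the chain rule,
\begin{equation}\label{eq:mean}
\frac1M\sum_{x,j}a(x,j)\ \le\ m-H(Y|Z,X)\ =\ I(Y:Z|X)\ \le\ I(\varkappa:Z)
\ \le\ 2\eps m .
\end{equation}

Now choose the entries $g(x)$ independently and uniformly. We use, in this
order, \eqref{eq:sum} with independence, $2^t\le1+t$ on $[0,1]$, $1+t\le e^t$
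with \eqref{eq:mean}, and $e^2<8$:
\[
\E_g\,2^{M\cdot I(\xi_g:Z)}
\ \le\ \prod_x\Bigl(\frac1m\sum_j2^{a(x,j)}\Bigr)
\ \le\ \prod_x\Bigl(1+\frac1m\sum_j a(x,j)\Bigr)
\ \le\ e^{2\eps M}\ \le\ 2^{3\eps M}.
\]
Summing over $Z$, we find a table $g$ with
$\sum_{Z\in\mathcal Z}2^{M\cdot I(\xi_g:Z)}\le2^{n+3\eps M}$. Each term obeys
the same bound, which means that $I(\xi_g:Z)\le3\eps+n/M$ for all $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply the lemma to the variables $\sigma_B$ with $B\notin\Gamma$. Keep the
shares and take $\xi$ as the new secret. Authorized groups recover $\varkappa$,
and therefore $\xi$.

For a forbidden $B$ we have $I(\xi:\sigma_B)\le\min(1,\eps N)$, since $\xi$ is
a bit computed from $\varkappa$. This is at most $8\eps^{2/3}$ if $\eps>1/2$ or
if $\eps^{1/3}\le8/N$. In the remaining case $\eps\le1/2$ and
$8/N<\eps^{1/3}$. Then $N>8$, so \eqref{eq:share} gives $S\ge1$ and hence
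$n<2^{N/4}$. Since $2^{N/8}\ge N/8$, the lemma yields
\[
I(\xi:\sigma_B)\ \le\ 3\eps+2\cdot2^{-N/4}\ \le\ 3\eps+2(8/N)^2
\ \le\ 5\eps^{2/3}. \qedhere
\]
\end{proof}

The proof in~\cite{kaced} counts at most $2^{nS}$ tuples of shares, and so
treats $S$ as a bound on their length. We do not count the shares or change
them, so Theorem~\ref{th:main} holds whether $S$ bounds their entropy or their
length.

\subsection{Scaling with a linear leak}\label{sec:linear}

Lemma~\ref{lem:table} already gives a leak of at most $4\eps$ when
$\eps\ge n2^{-\lfloor N/2\rfloor}$. A different argument gives a linear bound
for all $\eps$, however small.

\begin{theo}\label{th:linear}
For every $c\in(0,1)$ and $C>\frac1{1-c}$ there is an $N_0$ with the following
property. Let $\Gamma$ be an access structure on $n$ participants. If there is
an $\NPS{\Gamma}{N}{S}{\eps}$ with uniform secret, $nS<2^{cN}$ and $N>N_0$,
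then there is a $\NPS{\Gamma}{1}{S}{(C\eps)}$ with uniform secret.
\end{theo}

In particular, under Kaced's hypotheses, $8\eps^{2/3}$ can be replaced by
$\frac43\eps$.

\medskip

\emph{Idea of the proof:} We return to Kaced's distinction between large and
small probabilities. We bound a high moment of the bias of the new bit in terms
of the entropy deficiency of the old secret. Such a bound can be averaged over
the values of the shares by the triangle inequality.

\medskip

Below, the $r_x$ are independent uniform signs, and
$\|W\|_t=(\E_r|W|^t)^{1/t}$. We use Khintchine's inequality in its classical
form: for real numbers $v_x$ and a positive integer $q$,
\begin{equation}\label{eq:khin}
\Bigl\|\sum_x r_xv_x\Bigr\|_{2q}^2\ \le\ 2q\sum_xv_x^2 .
\end{equation}
Estimating the large coefficients of such a sum in $\ell_1$ and the others in
$\ell_2$ is a standard device, see~\cite{ms}.

\begin{proof}[Proof of Theorem~\ref{th:linear}]
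If $C\eps\ge1$, any balanced function of $\varkappa$ will do. Otherwise
\eqref{eq:share} gives $S\ge(1-1/C)N\ge1$ for large $N$, so $n<2^{cN}$. Put
\[
u=2^{-N},\qquad \theta=2^{-cN}N^{-3},\qquad L=\ln(\theta/u)-1,\qquad q=nN .
\]
Then $q\theta\le N^{-2}$ and $L\sim(1-c)N\ln2$. We take $N$ so large that
$L>0$; in particular $\theta>u$.

Define a random balanced function $f\colon\B^N\to\{\pm1\}$ by $f(x0)=r_x$ and
$f(x1)=-r_x$ for $x\in\B^{N-1}$. For a distribution $\mu$ on $\B^N$, let
$\beta(\mu)=\sum_kf(k)\mu_k$ and $D(\mu)=(N-H(\mu))\ln2$.

\begin{claim}
$\|\beta(\mu)\|_{2q}\le\lambda\sqrt{D(\mu)}$ for every $\mu$, where
$\lambda=L^{-1/2}+\sqrt8/N$.
\end{claim}

\begin{proof}
We have $D=D(\mu)=\sum_k\varphi(\mu_k)$, where $\varphi(t)=t\ln(t/u)-t+u$.
This function satisfies
\[
\varphi(t)\ge Lt\quad(t>\theta),
\qquad\qquad
\varphi(t)\ge\frac{(t-u)^2}{2\theta}\quad(0\le t\le\theta).
\]
The first bound follows from the definition of $L$. The second holds because
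$\varphi(u)=\varphi'(u)=0$ and $\varphi''(t)=1/t$.

Since $f$ is balanced, $\beta(\mu)=\sum_kf(k)(\mu_k-u)$. The terms with
$\mu_k>\theta$ contribute, in absolute value, at most
\[
\sum_{\mu_k>\theta}\mu_k\ \le\ \min(1,D/L)\ \le\ \sqrt{D/L}.
\]
Put $d_k=0$ for these $k$ and $d_k=\mu_k-u$ for the others. The remaining terms
add up to $\sum_xr_x(d_{x0}-d_{x1})$, and
$\sum_x(d_{x0}-d_{x1})^2\le2\sum_kd_k^2\le4\theta D$. By \eqref{eq:khin}, the
$2q$-norm of this random sum is at most $\sqrt{8q\theta D}\le\sqrt{8D}/N$.
Adding the two contributions proves the claim.
\end{proof}

A sign with mean $\beta$ has entropy at least $1-\beta^2$. Indeed, one minus
its entropy equals $\frac1{\ln2}\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}$, a
series with positive coefficients that sum to $1$. Let $B$ be forbidden, and
let $\mu^b$ be the distribution of $\varkappa$ given $\sigma_B=b$. For each
fixed $f$ we get
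\[
J_B(f):=I(f(\varkappa):\sigma_B)\ \le\ \sum_b\Pr[\sigma_B=b]\,\beta(\mu^b)^2 .
\]
The triangle inequality, the identity $\|\beta^2\|_q=\|\beta\|_{2q}^2$ and the
claim give
\[
\|J_B\|_q\ \le\ \lambda^2\sum_b\Pr[\sigma_B=b]\,D(\mu^b)
\ =\ \lambda^2I(\varkappa:\sigma_B)\ln2\ \le\ \lambda^2\eps N\ln2 .
\]
So some $f$ satisfies
$\sum_{B\notin\Gamma}J_B(f)^q\le2^n(\lambda^2\eps N\ln2)^q$. For this $f$ and
every forbidden $B$,
\[
J_B(f)\ \le\ \bigl(2^{1/N}\lambda^2N\ln2\bigr)\,\eps .
\]
The factor in parentheses depends only on $c$ and $N$ and tends to $1/(1-c)$,
so it is below $C$ for large $N$. We keep the shares and take $f(\varkappa)$ as
the new secret.
\end{proof}

No method that keeps the shares and applies a function to the secret can
guarantee a leak below $\eps$. To see this, take the two-person scheme of
Section~1. With probability $\eps$, independently of everything else, append
$\varkappa$ to the first share, and otherwise append a blank. The first person
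learns $\eps N$ bits about $\varkappa$, and exactly $\eps$ bits about every
balanced function of $\varkappa$.

\section{Conclusion}

When one half of a uniform secret selects a bit of the other half, the leak is
bounded by an average over the entries of a table, and Kaced's theorem follows
from one exponential moment. For long uniform secrets and $nS<2^{cN}$ with a
fixed $c<1$, a second argument preserves the leak ratio up to a constant
factor.

Both arguments assume a uniform secret, and both only show that a good function
exists. We do not know whether the bound on the number of participants can be
dropped if the shares may be redesigned, subject to the same entropy bound.

\end{document}
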